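# Optimistic Self-Play in Polynomial Time without a Correlation Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimism is the standard route to low regret in zero-sum Markov games. When the two players must randomize independently, however, the known optimistic algorithm solves general-sum matrix games, which is PPAD-complete, and the best regret known in polynomial time is $\tilde O(T^{2/3})$. The efficient algorithms with $\tilde O(\sqrt T)$ regret avoid the difficulty by drawing both actions from a correlated distribution.

We show that neither a PPAD oracle nor correlation is needed. For games with $S$ states, $A$ and $B$ actions and horizon $H$, played for $T$ steps, we give a polynomial-time algorithm that plays independent Markov policies and has regret $\tilde O(\sqrt{H^3SABT})$ to leading order. With polynomial-size memory inside an episode, the regret improves to $\tilde O(\sqrt{H^2SABT})$, which is optimal in $H$, $S$ and $T$. The proofs turn the auxiliary bonus of Liu et al. (2021) into a pair of Markov games that bound the exploitability of every history-dependent policy. We then solve the resulting general-sum problem up to a constant factor.

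## 1 Introduction

In self-play, two agents learn an unknown zero-sum game by playing it against each other. Their regret is the total amount by which the policies they deploy could have been exploited. To keep it small, they must explore with policies that are already close to equilibrium.

Bai and Jin (2020) formulated this problem for Markov games, with each player sampling from her own policy. They gave two algorithms. VI-ULCB has $\tilde O(\sqrt T)$ regret, but at every state it computes a Nash equilibrium of the general-sum game formed by its upper and lower confidence bounds. Finding such equilibria is PPAD-complete (Chen et al., 2009). VI-Explore runs in polynomial time, but has regret $\tilde O(T^{2/3})$.

Xie et al. (2020) obtained both properties by changing the protocol. They replace the Nash equilibrium by a coarse correlated equilibrium (CCE), execute the correlated policy, and measure regret on its marginals. Nash-VI (Liu et al., 2021) does the same and attains the optimal dependence on $H$ and $S$.

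The correlation cannot simply be dropped. Suppose that play continues only while two binary actions agree, and that only the last step is uncertain. A CCE may randomize uniformly over the two matching pairs and reach the last step surely. The product of its marginals gets there with probability $2^{-(H-1)}$. Randomness taken from earlier episodes does not help, because the exploiter knows it too. To our knowledge, $T^{2/3}$ has remained the best polynomial-time rate in the original protocol. We therefore ask:

> *Can independently randomizing players attain $\sqrt T$ regret in polynomial time?*

**Table 1.** Leading terms of the regret in zero-sum Markov games, without logarithmic factors. For the lower bound see Bai and Jin (2020) and Domingues et al. (2021).

| Algorithm | Independent play | Polynomial time | Regret | Policies |
|---|---|---|---|---|
| VI-ULCB | Yes | No | $\sqrt{H^3S^2ABT}$ | Markov |
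| VI-Explore | Yes | Yes | $(H^5S^2ABT^2)^{1/3}$ | Markov |
| Xie et al. | No | Yes | $\sqrt{H^3S^3A^3B^3T}$ | Markov |
| Nash-VI | No | Yes | $\sqrt{H^2SABT}$ | Markov |
| **Algorithm 2** | Yes | Yes | $\sqrt{H^2SABT}$ | finite memory |
| **Algorithm 3** | Yes | Yes | $\sqrt{H^3SABT}$ | Markov |
| Lower bound | – | – | $\sqrt{H^2S(A+B)T}$ | – |

The answer is yes, even when an adversary chooses the initial states. Our contributions are the following.

- We give a polynomial-time planner for optimistic play without correlation (Section 3). VI-ULCB needs a $(1+1/H)$-approximate solution of its general-sum problem at every step. Our planner finds a $37$-approximate solution for the whole episode at once.
- We combine the planner with the auxiliary bonus of Nash-VI (Section 4). The resulting algorithm matches the regret of Nash-VI, including its lower-order term, up to a logarithmic factor.
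- We remove the memory from the policies at a cost of $\sqrt H$ in the leading term (Section 5). This answers the question in the exact protocol of Bai and Jin (2020). It also improves the leading term of VI-ULCB by $\sqrt S$.

### 1.1 Related work

**Self-play with product policies.** Nash V-learning (Bai et al., 2020) plays product policies, but its guarantee concerns a separately constructed output policy. Jin et al. (2022) pair one player with an exploiter and bound the regret of the first player only. In general-sum Markov games, efficient independent no-regret learning is impossible under standard complexity assumptions (Foster et al., 2023).

**Last-iterate convergence.** For matrix games with observed actions, Hait et al. (2026) and Zhang (2026a) bound the duality gap of round $t$ by $\tilde O(t^{-1/2})$. This covers the case $H=1$ of our question. For discounted Markov games with unobserved opponent actions, Zhang (2026b) obtains $\tilde O(t^{-1/4})$ under a uniform hitting-time assumption. We use observed actions and assume nothing about reachability.

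**Gap-dependent bonuses.** Our statistical analysis builds on the central idea of Liu et al. (2021). They compare a data-dependent best-response value with the fixed Nash value, and pay for the difference with an $O(1/H)$ fraction of the confidence gap. Related arguments for MDPs appear in Azar et al. (2017) and Dann et al. (2019). Discarding rare transitions to get a multiplicatively accurate model is also known (e.g., Qiao et al., 2022).

**Planning in games.** Trading a worst-case guarantee against performance versus a fixed opponent is the restricted Nash response of Johanson et al. (2007). Recursions on sets of promised values go back to Abreu et al. (1990); see MacDermed and Isbell (2009) and Gan and Majumdar (2025) for algorithms. Tsaknakis and Spirakis (2008) approximate bimatrix equilibria additively, by local search followed by a duality argument. Our planner uses these ingredients to obtain a multiplicative guarantee.

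## 2 Preliminaries

We study an episodic zero-sum Markov game $\mathrm{MG}(H,\mathcal S,\mathcal A,\mathcal B,P,r)$ with $|\mathcal S|=S$, $|\mathcal A|=A$ and $|\mathcal B|=B$. At step $h$ in state $s$, the max-player picks $a$ and the min-player picks $b$. The environment draws a reward in $[0,1]$ with mean $r_h(s,a,b)$ and a next state from $P_h(\cdot\mid s,a,b)$. Both players observe the actions, the reward and the next state. We write $[P_hf](s,a,b)=\sum_{s'}P_h(s'\mid s,a,b)f(s')$.

**Policies and controllers.** A policy maps each history $\tau=(s_1,a_1,b_1,\dots,s_h)$ of the current episode to a distribution over actions. It is *Markov* if it depends only on $(h,s_h)$. Under a pair $(\mu,\nu)$, the two actions are independent given the history.

**Definition 1 (Controller).** A controller is a graph with layers $1,\dots,H+1$, whose nodes are labeled by states and whose root is labeled $s_1$. Each node $z$ in a layer $h\le H$ carries distributions $\mu(z)\in\Delta_{\mathcal A}$ and $\nu(z)\in\Delta_{\mathcal B}$. For each $(a,b,s')$, it has a successor $z[a,b,s']$ in layer $h+1$ labeled $s'$.

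A controller represents a pair of policies. Its current node is a deterministic function of the history, so it hides nothing from an exploiter.

**Best responses and Nash value.** Let $V_h^{\dagger,\nu}(\tau)$ be the largest expected reward that the max-player can collect from $\tau$ onward against $\nu$, over all history-dependent policies. Define $V_h^{\mu,\dagger}(\tau)$ symmetrically, and let $V_h^\star(s)$ be the Nash value. The value of a matrix game $Q$ is $\mathrm{val}\,Q$.

**Learning objective.** There are $K$ episodes and $T=KH$ steps. In episode $k$, an initial state $s_1^k$ is chosen as an arbitrary function of the past and revealed. The players then deploy $(\mu^k,\nu^k)$.

**Definition 2 (Regret).** Let $\mathrm{Gap}_k=(V_1^{\dagger,\nu^k}-V_1^{\mu^k,\dagger})(s_1^k)$. Then $\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Gap}_k$.

Our algorithms compute $(\mu^k,\nu^k)$ deterministically from the common observations. Each player can therefore run her own copy, with no communication or shared randomness.

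## 3 Optimistic Planning without Correlation

An *interval game* consists of an initial state, a known kernel $\hat P$, and two known reward functions $\underline u\le\overline u$ with values in $[-R,R]$. We assume $\overline u_1-\underline u_1\ge\omega>0$ at the first step. The kernel may be substochastic, in which case the missing probability ends the episode.

Let $\underline J(\mu,\nu)$ and $\overline J(\mu,\nu)$ be the expected total rewards. For either one, write $J(\mu,\dagger)=\min_{\nu'}J(\mu,\nu')$ and $J(\dagger,\nu)=\max_{\mu'}J(\mu',\nu)$. The *width* and the *certified gap* of a pair are
$$w(\mu,\nu)=\overline J(\mu,\nu)-\underline J(\mu,\nu),\qquad G(\mu,\nu)=\overline J(\dagger,\nu)-\underline J(\mu,\dagger).$$
They satisfy $\omega\le w\le G\le 2HR$.

The width is the uncertainty that the pair actually visits, and the certified gap bounds what it may lose. Equality $G=w$ holds exactly at the Nash equilibria of the general-sum game $(\overline J,-\underline J)$. We ask only for $G=O(w)$.

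### 3.1 Algorithm description

For a reference level $v$, define each player's loss in her unfavorable game,
$$g(\mu)=v-\underline J(\mu,\dagger),\qquad g(\nu)=\overline J(\dagger,\nu)-v,$$
and in her favorable game,
$$\ell(\mu)=[v-\overline J(\mu,\dagger)]_+,\qquad \ell(\nu)=[\underline J(\dagger,\nu)-v]_+.$$
Thus $G=g(\mu)+g(\nu)$. Our potential is
$$\Psi(\mu,\nu)=w(\mu,\nu)-\ell(\mu)-\ell(\nu).$$
A pair is *stable* if $\Psi\ge0$ and no change of one player's policy raises $\Psi$ by more than $\omega$.

**Algorithm 1 (Plan).**

1. By value iteration, find a Markov pair with $\underline J(\dagger,\nu^0)-\underline J(\mu^0,\dagger)\le\omega$. Set $v=\underline J(\dagger,\nu^0)$.
2. Starting from $(\mu^0,\nu^0)$, run local search on $\Psi$ until a stable pair $(\mu,\nu)$ is reached.
3. Find $\mu^+$ that maximizes $7w(\cdot,\nu)-g(\cdot)$ to within $\omega$.
4. Find $\nu^+$ that maximizes $37w(\mu^+,\cdot)-g(\cdot)$ to within $\omega$. Output $(\mu^+,\nu^+)$.

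#### 3.1.1 Overview of techniques

**Stability permits repair.** A stable pair may be highly exploitable, since $\Psi$ charges each player only in her favorable game. Steps 3 and 4 repair one player at a time. If a repair were impossible, the minimax theorem would produce an opponent with small $\ell$ and much larger width, and stability rules this out.

**Keeping the memory small.** Each step is a dynamic program over promised values, which multiplies the size of the controller by a polynomial. The potential depends on only three numbers per node. After each step of the local search, we merge nodes on which these numbers nearly agree.

### 3.2 Theoretical guarantees

**Theorem 3 (Plan).** *Algorithm 1 can be implemented deterministically, in time polynomial in $R/\omega$ and the size of the interval game. It returns a controller whose pair satisfies $G\le37w$.*

The constant does not depend on $H$, whereas a constant-factor solution at each step would lose a factor exponential in $H$. The proof is in Appendix B.

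## 4 Independent Nash Value Iteration

We now build the interval game from data. The planner searches over history-dependent policies, so the game must certify all of them. Uniform concentration would do this at the price of a factor $\sqrt S$, which we avoid.

### 4.1 Algorithm description

Fix $p\in(0,1]$ and set
$$\iota=\lceil\log(12HS^2ABK/p)\rceil,\qquad\eta=\frac1{200H},\qquad\rho=1+\eta.$$
At the start of an episode, let $n=n_h(s,a,b)$ be the number of earlier visits to $(h,s,a,b)$. Let $\hat r_h$ be the average observed reward and $\tilde P_h$ the empirical transition frequencies. For an unvisited tuple, take $n=1$, $\hat r_h=0$ and $\tilde P_h=0$. Define
$$\lambda=\frac{2\iota}{\eta n},\qquad \hat P_h(s'\mid s,a,b)=[\tilde P_h(s'\mid s,a,b)-\lambda]_+,\qquad \hat{\mathbb V}_hf=\hat P_hf^2-(\hat P_hf)^2.$$
Here $\hat{\mathbb V}_hf$ is the variance of $f$ under $\hat P_h$ when termination has value zero.

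**Algorithm 2 (Independent Nash-VI).** In each episode:

1. Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\sigma_h^2=1+\hat{\mathbb V}_h\overline V_{h+1}+\hat{\mathbb V}_h\underline V_{h+1},\qquad\beta_h=3\sqrt{\sigma_h^2\iota/n}+9HS\lambda,$$
$$\overline r_h=\hat r_h+\beta_h-\eta\hat P_h\underline V_{h+1},\qquad\underline r_h=\hat r_h-\beta_h-\eta\hat P_h\overline V_{h+1},$$
$$\overline Q_h=\overline r_h+\rho\hat P_h\overline V_{h+1},\qquad\underline Q_h=\underline r_h+\rho\hat P_h\underline V_{h+1}.$$
Let $\overline V_h(s)$ and $\underline V_h(s)$ be $\mathrm{val}\,\overline Q_h(s,\cdot,\cdot)$ and $\mathrm{val}\,\underline Q_h(s,\cdot,\cdot)$, clipped to $[0,H]$.
2. Run Plan from the current initial state, with kernel $\hat P$, rewards $\overline u_h=\rho^{h-1}\overline r_h$ and $\underline u_h=\rho^{h-1}\underline r_h$, and $\omega=1/K$.
3. Play the returned pair.

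By induction $\overline V\ge\underline V$, so $\overline r_h-\underline r_h\ge2\beta_h\ge1/K$. Step 2 is therefore a valid call, with $R=8000H^2S\iota$.

#### 4.1.1 Overview of techniques

**The auxiliary bonus as a discount factor.** Nash-VI backs up
$$\hat r+\hat P\overline V+\eta\hat P(\overline V-\underline V)+\beta,$$
where the third term is its auxiliary bonus. We freeze $\underline V$ and replace $\overline V$ by an arbitrary continuation value $f$. The result is $\overline r+\rho\hat Pf$, the Bellman backup of a Markov game with discount factor $\rho>1$. Every best-response value of the max-player lies above $V^\star$, and this makes the backup valid for all of them at once (Lemma 10). Sharp concentration is needed only for $V^\star$.

**The bonus is absorbed by the gap.** Along the play of any pair, the auxiliary terms add at most $2\eta HG$ to the width. For our choice of $\eta$, this moves to the left side of $G\le37w$ at a constant cost.

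### 4.2 Theoretical guarantees

**Theorem 4 (Independent Nash-VI).** *Algorithm 2 runs in time $\mathrm{poly}(S,A,B,H,K,\log(1/p))$. With probability at least $1-p$,*
$$\mathrm{Regret}(K)\le O\big(\sqrt{H^2SABT}\,\iota+H^3S^2AB\iota^2\big).$$

Up to logarithmic factors, the leading term is within $\sqrt{\min\{A,B\}}$ of the lower bound, as for Nash-VI. The proof is in Appendix C.

## 5 Learning with Markov Policies

We now discard the memory of the controller, keeping one pair of action distributions at each step and state. The resulting pair may be more exploitable than the controller. We choose it so that it then gathers proportionally more information.

### 5.1 Algorithm description

Let $\hat{\mathbb E}$ denote expectation under $\hat P$, with all terms after termination equal to zero. The *information* of a pair is
$$\hat I(\mu,\nu)=\hat{\mathbb E}_{\mu,\nu}\sum_{h=1}^H\frac1{n_h(s_h,a_h,b_h)}.$$
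We use three further objects.

- As in VI-Zero (Liu et al., 2021), let $U_{H+1}=0$ and $U_h(s)=\max_{a,b}[\beta_h+\hat P_hU_{h+1}](s,a,b)$. This is the largest total bonus that any policy can collect in expectation.
- The *safe pair* at $(h,s)$ consists of a maximin strategy for $\underline Q_h(s,\cdot,\cdot)$ and a minimax strategy for $\overline Q_h(s,\cdot,\cdot)$.
- For a controller node $z$ in layer $h$, let $G(z)$ be the certified gap of the continuation from $z$, divided by $\rho^{h-1}$.

For a threshold $\theta$, the *$\theta$-menu* at $(h,s)$ contains the safe pair. It also contains $(\mu(z),\nu(z))$ for every node $z$ in layer $h$ with label $s$ and
$$G(z)\le\min\{\theta,\,600\,U_h(s)\}.$$

**Algorithm 3 (Independent Nash-VI with Markov policies).** Let $\epsilon=\iota^2\sqrt{H^4SAB/K}$ and $L=\lceil\log_2(4HRK)\rceil$. In each episode, run step 1 of Algorithm 2 and compute $U$. Then use the first case that applies.

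1. If $U_1(s_1)>1/S$, play the deterministic pair that attains the maxima in $U$.
2. If $(\overline V_1-\underline V_1)(s_1)\le\epsilon$, play the safe pair everywhere.
3. Otherwise run step 2 of Algorithm 2, obtaining a controller with certified gap $G$. For each $\theta\in\{2G,4G,\dots,2^LG\}$, choose one item from every $\theta$-menu so as to maximize the information, and call the maximum $\hat I_\theta$. Play the Markov pair of the threshold with the largest ratio $\hat I_\theta/\min\{\theta,1/S\}$.

Each maximization in case 3 is a single-agent MDP whose actions are the menu items, and is solved by backward induction.

### 5.2 Theoretical guarantees

**Theorem 5 (Markov policies).** *Algorithm 3 runs in time $\mathrm{poly}(S,A,B,H,K,\log(1/p))$ and plays independent Markov policies in every episode. With probability at least $1-p$,*
$$\mathrm{Regret}(K)\le O\big(\sqrt{H^3SABT}\,\iota^2+H^5S^3AB\iota^2\big).$$

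The proof is in Appendix D.

## 6 Conclusion

Independent players can attain $\tilde O(\sqrt T)$ regret in zero-sum Markov games in polynomial time, and with finite memory they match the rate of Nash-VI. Two questions remain. We do not know whether Markov policies must lose the factor $\sqrt H$. Also, the running time of our planner is a polynomial of high degree, and a practical version would need new ideas.

## Appendix A. Bellman Equations and the Minimax Theorem

For a function $Y$ of histories, $P_hY$ at $(\tau,a,b)$ means $P_h$ applied to $s'\mapsto Y(\tau,a,b,s')$. The best-response values vanish at step $H+1$ and satisfy
$$V_h^{\dagger,\nu}(\tau)=\max_a\mathbb E_{b\sim\nu(\tau)}[r_h+P_hV_{h+1}^{\dagger,\nu}],\qquad V_h^{\mu,\dagger}(\tau)=\min_b\mathbb E_{a\sim\mu(\tau)}[r_h+P_hV_{h+1}^{\mu,\dagger}].$$
Also $V_h^\star(s)=\mathrm{val}\,[r_h+P_hV_{h+1}^\star](s,\cdot,\cdot)$. By induction, if $\tau$ ends in $s$, then
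$$0\le V_h^{\mu,\dagger}(\tau)\le V_h^\star(s)\le V_h^{\dagger,\nu}(\tau)\le H.\tag{1}$$

There are finitely many deterministic policies. By Kuhn's theorem (Kuhn, 1953), each mixture of them is equivalent, against every opponent, to a policy in our sense, and conversely. The minimax theorem therefore applies to any function of $(\mu,\nu)$ that is affine in each player's mixture.

## Appendix B. Proof for Section 3 – Optimistic Planning

Step 1 of Algorithm 1 gives
$$\underline J(\dagger,\nu^0)=v,\qquad\overline J(\mu^0,\dagger)\ge\underline J(\mu^0,\dagger)+\omega\ge v.$$
Hence $g\ge0$ for every policy of either player. Moreover $\ell(\mu^0)=\ell(\nu^0)=0$, so $\Psi(\mu^0,\nu^0)\ge0$.

**Lemma 6.** *If $(\mu,\nu)$ is stable, then steps 3 and 4 give $G(\mu^+,\nu^+)\le37w(\mu^+,\nu^+)$.*

*Proof.* Let $q=w(\mu,\nu)\ge\omega$. Stability gives $\ell(\mu),\ell(\nu)\le q$. It also gives, for all $\mu'$ and $\nu'$,
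$$w(\mu,\nu')\le2q+\ell(\nu'),\qquad w(\mu',\nu)\le2q+\ell(\mu').\tag{2}$$

Let $\Phi=\max_{\mu'}\{7w(\mu',\nu)-g(\mu')\}$. By the minimax theorem, some $\nu^*$ satisfies
$$7w(\mu',\nu)+\underline J(\mu',\nu^*)-v\le\Phi\quad\text{for all }\mu'.$$
Since $w\ge0$, this implies $\ell(\nu^*)\le[\Phi]_+$. Take $\mu'=\mu$, and use $\underline J=\overline J-w$ and (2):
$$7q\le\Phi+\big(v-\overline J(\mu,\nu^*)\big)+w(\mu,\nu^*)\le\Phi+\ell(\mu)+2q+\ell(\nu^*)\le2[\Phi]_++3q.$$
Thus $\Phi\ge2q$. With $q_1=w(\mu^+,\nu)$, step 3 yields $7q_1-g(\mu^+)\ge2q-\omega\ge q$. As $g\ge0$,
$$q\le7q_1,\qquad g(\mu^+)\le7q_1.$$

Next let $\Phi'=\max_{\nu'}\{37w(\mu^+,\nu')-g(\nu')\}$. By the minimax theorem, some $\mu^*$ satisfies
$$37w(\mu^+,\nu')-\overline J(\mu^*,\nu')+v\le\Phi'\quad\text{for all }\nu'.$$
Hence $\ell(\mu^*)\le[\Phi']_+$. Taking $\nu'=\nu$ and using (2),
$$37q_1\le\Phi'+\big(\underline J(\mu^*,\nu)-v\big)+w(\mu^*,\nu)\le2[\Phi']_++3q\le2[\Phi']_++21q_1.$$
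Thus $\Phi'\ge8q_1$. Since $q_1\ge\omega$, step 4 yields
$$37w(\mu^+,\nu^+)-g(\nu^+)\ge7q_1\ge g(\mu^+).\qquad\blacksquare$$

The next two lemmas make the steps efficient. In both, $0<\delta\le HR$, and "polynomial" refers to the input size and $R/\delta$.

**Lemma 7 (Responses).** *Given a controller for $(\mu,\nu)$ and $J\in\{\underline J,\overline J\}$, one can list in polynomial time controllers for pairs $(\mu',\nu)$ with the following property. For every policy $\tilde\mu$, some listed $\mu'$ has*
$$J(\mu',\dagger)\ge J(\tilde\mu,\dagger)-\delta,\qquad w(\mu',\nu)\ge w(\tilde\mu,\nu)-\delta.$$
*The same holds for the min-player, with $-J(\dagger,\cdot)$ in place of $J(\cdot,\dagger)$.*

*Proof.* Let $u$ be the reward of $J$, let $d=\overline u-\underline u$, and let $\xi=\delta/(2H)$. Choose a multiple $M$ of $\xi$ in $[3HR,4HR]$. Let $\Gamma$ be the grid $[-M,M]^2\cap\xi\mathbb Z^2$.

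We define sets $F(z)\subseteq\Gamma$ backward, with $F(z)=\{(0,0)\}$ in layer $H+1$. Consider a node $z$ in layer $h\le H$ with label $s$. Let $C(z)$ consist of the points $(x,y)\in[-M,M]^2$ for which there exist $\pi\in\Delta_{\mathcal A}$ and points $(x_{abs'},y_{abs'})\in\mathrm{conv}\,F(z[a,b,s'])$ with
$$x\le\sum_a\pi(a)\Big[u_h(s,a,b)+\sum_{s'}\hat P_h(s'\mid s,a,b)\,x_{abs'}\Big]\quad\text{for all }b,$$
$$y\le\sum_{a,b}\pi(a)\,\nu(b\mid z)\Big[d_h(s,a,b)+\sum_{s'}\hat P_h(s'\mid s,a,b)\,y_{abs'}\Big].$$
Set $F(z)=C(z)\cap\Gamma$.

Take as variables $\pi$ and the products of $\pi(a)$ with the convex weights of $(x_{abs'},y_{abs'})$. The constraints are then linear. So $C(z)$ is convex, and one linear program per grid point finds $F(z)$ together with witnesses. The set $C(z)$ is also downward closed within the square. Consequently, rounding a point of $\mathrm{conv}\,F(z)$ down to the grid gives a point of $F(z)$.

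Call the *outcome* of a continuation policy at $z$ the pair formed by its worst-case $J$-payoff and its width against $\nu$. We claim that every outcome $(x,y)$ in layer $h$ exceeds some point of $F(z)$ by at most $(H+1-h)\xi$ in each coordinate. To see this, let $\pi$ be the policy's first action distribution, and apply the claim to its continuations in layer $h+1$. This shows $(x,y)-(H-h)\xi\,(1,1)\in C(z)$, and we round down. In particular, each $F(z)$ is nonempty.

Now build a controller on the nodes $(z,c)$ with $c\in F(z)$. At $(z,c)$, the players use the witness $\pi$ of $c$ and $\nu(z)$. The successor is $(z[a,b,s'],c')$, where $c'$ is the witness point $(x_{abs'},y_{abs'})$ rounded down. The min-player's policy is unchanged. By backward induction, the outcome at $(z,c)$ is at least $c-(H-h)\xi\,(1,1)$.

List one controller for each choice of $c$ at the root. The two errors total at most $2H\xi=\delta$. The proof for the min-player is symmetric. $\blacksquare$

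**Lemma 8 (Compression).** *Any controller can be replaced, in polynomial time, by one of description length $\mathrm{poly}(S,A,B,H,R/\delta)$. Each of $\overline J(\mu,\dagger)$, $\underline J(\dagger,\nu)$ and $w(\mu,\nu)$ changes by at most $\delta$.*

*Proof.* The *signature* of a node is the triple of these quantities for the continuation from it. Signatures lie in $[-2HR,2HR]^3$. They are computed by Bellman backups that are $1$-Lipschitz, in the maximum norm, in the signatures of the successors.

First round all action distributions to multiples of $1/M'$, where $M'=\lceil4H^2R(A+B)/\delta\rceil$. They move by at most $A/M'$ or $B/M'$ in $\ell_1$. Each backup therefore changes by at most $\delta/(2H)$, and the root signature by at most $\delta/2$.

Recompute the signatures and divide their range into cubes of side $\delta/(2H)$. Keep one node for each layer, label and occupied cube. Redirect every edge to the kept node of its target's class. By backward induction, the signature of a kept node in layer $h\le H$ changes by at most $(H-h)\delta/(2H)$. At most $(H+1)S(8H^2R/\delta+1)^3$ nodes remain. $\blacksquare$

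**Proof of Theorem 3.** We implement step 2 with $\delta=\omega/8$. In each round, apply Lemma 7 to the max-player with $J=\overline J$ and to the min-player with $J=\underline J$. Evaluate $\Psi$ on all listed pairs. The best of them is within $2\delta$ of the best possible unilateral change.

If it raises $\Psi$ by less than $\omega/2$, the current pair is stable and we stop. Otherwise we adopt it and apply Lemma 8, which lowers $\Psi$ by at most $3\delta$. The net gain is at least $\omega/8$.

The potential starts nonnegative and never exceeds $2HR$, so at most $16HR/\omega$ changes are adopted. Every round starts with a controller whose size is bounded by one fixed polynomial.

For steps 3 and 4, apply Lemma 7 with $\delta=\omega/38$, using $J=\underline J$ and $J=\overline J$ respectively, and take the best listed policy. Each objective is then maximized to within $\omega$. Lemma 6 completes the proof. $\blacksquare$

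## Appendix C. Proof for Section 4 – Independent Nash Value Iteration

Let $I(\mu,\nu)$ be the information of a pair computed under the true kernel $P$ in place of $\hat P$. Let $I_k$ be its value for the counts, initial state and deployed pair of episode $k$. Write $\mathbb V_h$ for variance under $P_h$. We omit arguments when they are clear, and use $\rho^H\le2$ throughout. The lemmas of this appendix apply to both learning algorithms.

**Lemma 9.** *With probability at least $1-p$, the following event $\mathcal E$ holds. In every episode and for all $(h,s,a,b,s')$,*
$$|\hat r_h-r_h|\le\sqrt{\iota/n},\qquad|\tilde P_h(s')-P_h(s')|\le\sqrt{2P_h(s')\iota/n}+\iota/n,$$
$$|(\tilde P_h-P_h)V^\star_{h+1}|\le\sqrt{2\,\mathbb V_hV^\star_{h+1}\,\iota/n}+H\iota/n.$$
*In addition, $\sum_kI_k\le4HSAB\iota$.*

*Proof.* The three bounds are trivial for unvisited tuples. For the others, draw $K$ samples for each tuple in advance. By the inequalities of Hoeffding and Bernstein, each bound fails with probability at most $2e^{-\iota}$ at each sample size. There are at most $3HS^2ABK$ such events, of total probability at most $p/2$.

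Let $X_k\in[0,H]$ be the realized sum of $1/n$ in episode $k$. Its conditional mean is $I_k$. Summing over the visits to each tuple gives
$$\sum_kX_k\le HSAB(2+\log K)\le HSAB\iota.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\sum_k(I_k/2-X_k)/H\big)$ has mean at most one. By Markov's inequality, $\sum_kI_k\le2\sum_kX_k+2H\log(2/p)$ with probability at least $1-p/2$. $\blacksquare$

Assume $\mathcal E$ from now on. The AM-GM inequality gives $|\tilde P_h(s')-P_h(s')|\le\frac\eta2P_h(s')+\lambda$. Therefore
$$\hat P_h(s')\le\rho P_h(s'),\qquad P_h(s')\le\rho\hat P_h(s')+4\lambda.\tag{3}$$
By the first bound, every history is at most twice as likely under $\hat P$ as under $P$. So for every pair,
$$\hat I\le2I.\tag{4}$$

**Lemma 10.** *Suppose $\underline V_{h+1}\le V^\star_{h+1}\le\overline V_{h+1}$, and let $f:\mathcal S\to[0,H]$.*

- *If $f\ge V^\star_{h+1}$, then $r_h+P_hf\le\overline r_h+\rho\hat P_hf$.*
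- *If $f\le V^\star_{h+1}$, then $r_h+P_hf\ge\underline r_h+\rho\hat P_hf$.*

*Proof.* Drop the step indices. Let $V'\in\{\underline V,\overline V\}$ and $m=\hat PV'$. By (3) and $\hat P(V'-m)^2\le\hat{\mathbb V}V'$,
$$\mathbb VV^\star\le P(V^\star-m)^2\le2\hat P(V^\star-m)^2+4H^2S\lambda\le4\hat{\mathbb V}V'+4H\hat P|V^\star-V'|+4H^2S\lambda.$$
Take square roots, apply AM-GM to the middle term, and use $\iota/n=\eta\lambda/2$:
$$\sqrt{2\,\mathbb VV^\star\iota/n}\le\sqrt{8\,\hat{\mathbb V}V'\iota/n}+\eta\hat P|V^\star-V'|+H\lambda+2H\sqrt S\lambda.$$
We also have $|(\hat P-\tilde P)V^\star|\le HS\lambda$ and $H\iota/n\le H\lambda$. By Cauchy-Schwarz, $1+\sqrt{8\hat{\mathbb V}V'}\le3\sigma$. Combining these bounds with $\mathcal E$,
$$|r+PV^\star-\hat r-\hat PV^\star|\le\beta-4HS\lambda+\eta\hat P|V^\star-V'|.\tag{5}$$

If $f\ge V^\star$, then (3) gives $P(f-V^\star)\le\rho\hat P(f-V^\star)+4HS\lambda$. Together with (5) for $V'=\underline V$,
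$$r+Pf\le\hat r+\beta+\hat PV^\star+\eta\hat P(V^\star-\underline V)+\rho\hat P(f-V^\star)=\overline r+\rho\hat Pf.$$
If $f\le V^\star$, apply (3) to $V^\star-f$ and (5) to $V'=\overline V$:
$$r+Pf\ge\hat r-\beta+\hat PV^\star-\eta\hat P(\overline V-V^\star)-\rho\hat P(V^\star-f)=\underline r+\rho\hat Pf.$$
In both cases the unknown function $V^\star$ cancels. $\blacksquare$

For a pair $(\mu,\nu)$, set $\overline Y_{H+1}=\underline Y_{H+1}=0$ and
$$\overline Y_h(\tau)=\max_a\mathbb E_{b\sim\nu(\tau)}[\overline r_h+\rho\hat P_h\overline Y_{h+1}],\qquad\underline Y_h(\tau)=\min_b\mathbb E_{a\sim\mu(\tau)}[\underline r_h+\rho\hat P_h\underline Y_{h+1}].$$
Let $G_h=\overline Y_h-\underline Y_h$. Then $G_1$ is the certified gap $G$. For a controller, $G_h(\tau)=G(z)$, where $z$ is the node reached by $\tau$.

**Lemma 11.** *For every $h$, every pair and every history,*
$$\underline V_h\le V_h^\star\le\overline V_h,\qquad\overline Y_h\ge\max\{\overline V_h,V_h^{\dagger,\nu}\},\qquad\underline Y_h\le\min\{\underline V_h,V_h^{\mu,\dagger}\}.$$

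*Proof.* We use backward induction. Lemma 10 with $f=V^\star_{h+1}$ gives $\overline Q_h\ge r_h+P_hV^\star_{h+1}$. Hence $\mathrm{val}\,\overline Q_h\ge V_h^\star\ge0$, and after clipping,
$$V_h^\star\le\overline V_h\le\mathrm{val}\,\overline Q_h\le\max_a\mathbb E_{b\sim\nu(\tau)}\overline Q_h\le\overline Y_h.$$
The last inequality uses $\overline Y_{h+1}\ge\overline V_{h+1}$.

By (1), Lemma 10 also applies to $f=V_{h+1}^{\dagger,\nu}(\tau,a,b,\cdot)$. With $f\le\overline Y_{h+1}(\tau,a,b,\cdot)$, it gives $V_h^{\dagger,\nu}\le\overline Y_h$. The lower bounds are symmetric. $\blacksquare$

**Lemma 12.** *Under $\hat P$ and any pair $(\mu,\nu)$:*

1. *The process $G_h$ is a nonnegative supermartingale.*
2. *For every history $\tau$ at step $t$, we have $\hat{\mathbb E}[\sum_{h\ge t}\sigma_h^2\mid\tau]\le5H^2(1+G_t(\tau))$.*
3. *If $G\le37w$, then $G\le300\,\hat{\mathbb E}\sum_h\beta_h$.*

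*Proof.* Lemma 11 gives $G_h\ge\overline V_h-\underline V_h\ge0$. Replacing the maximum and minimum in $\overline Y_h,\underline Y_h$ by averages gives
$$G_h\ge\mathbb E_{a,b}[\overline r_h-\underline r_h+\rho\hat P_hG_{h+1}]\ge\mathbb E_{a,b}\hat P_hG_{h+1}.$$
This proves part 1.

For part 2, let $Z_h(\tau)\in[0,H]$ be the value of the pair under $(\hat P,\hat r)$. Since $\overline Y_{h+1}\ge\underline V_{h+1}$,
$$\overline r_h+\rho\hat P_h\overline Y_{h+1}\ge\hat r_h+\hat P_h\overline Y_{h+1}.$$
Induction gives $Z_h\le\overline Y_h$, and symmetrically $Z_h\ge\underline Y_h$.

For $V'\in\{\underline V,\overline V\}$, both $V'_h$ and $Z_h$ lie in $[0,H]\cap[\underline Y_h,\overline Y_h]$. Hence $(V'_h-Z_h)^2\le HG_h$, and
$$\hat{\mathbb V}_hV'_{h+1}\le2\hat{\mathbb V}_hZ_{h+1}+2H\hat P_hG_{h+1}.$$
The law of total variance, applied to $\sum_{h\ge t}\hat r_h\in[0,H]$, gives $\hat{\mathbb E}[\sum_{h\ge t}\hat{\mathbb V}_hZ_{h+1}\mid\tau]\le H^2$. With part 1, the expectation in part 2 is at most $H+4H^2+4H^2G_t(\tau)$.

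For part 3, part 1 gives
$$w=\hat{\mathbb E}\sum_h\rho^{h-1}\big[2\beta_h+\eta\hat P_h(\overline V_{h+1}-\underline V_{h+1})\big]\le4\,\hat{\mathbb E}\sum_h\beta_h+2\eta HG.$$
So $G\le148\,\hat{\mathbb E}\sum_h\beta_h+0.37\,G$, and we rearrange. $\blacksquare$

**Proof of Theorem 4.** Consider episode $k$. Lemma 11 gives $\mathrm{Gap}_k\le G$, and Theorem 3 gives $G\le37w$. Note that
$$\beta_h=3\sqrt{\sigma_h^2\iota/n}+3600H^2S\iota/n.\tag{6}$$
By Lemma 12, Cauchy-Schwarz and (4),
$$G\le O\big(H\sqrt{(1+G)\,\iota I_k}+H^2S\iota I_k\big).$$
AM-GM absorbs the $G$ on the right, leaving $G\le O(H\sqrt{\iota I_k}+H^2S\iota I_k)$. Sum over $k$, using Cauchy-Schwarz and $\sum_kI_k\le4HSAB\iota$. The result is $O(\sqrt{H^3SABK}\,\iota+H^3S^2AB\iota^2)$.

The running time follows from Theorem 3, because $R/\omega=O(H^2SK\iota)$. $\blacksquare$

*Remark (finite precision).* We wrote step 1 of Algorithm 2 in exact arithmetic. To keep bit lengths polynomial, round $\beta_h$ up to a multiple of $1/K$ and add $1/K$. Then round $\overline V_h$ down and $\underline V_h$ up to multiples of $1/K$. The order $\underline V_h\le\overline V_h$ persists because $\overline Q_h-\underline Q_h\ge2/K$. Lemma 10 now holds with slack $1/K$, which pays for the rounding in Lemmas 11 and 13. The bonus grows by at most $2/n$, so only constants change.

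## Appendix D. Proof for Section 5 – Learning with Markov Policies

We continue to assume $\mathcal E$. In case 3 of Algorithm 3, the symbols $G$ and $G_h$ refer to the controller returned by Plan. The first lemma bounds the gap of any choice from the menus. The second shows that some choice is informative.

**Lemma 13.** *Playing the safe pair everywhere has gap at most $(\overline V_1-\underline V_1)(s_1)$. In case 3, for each candidate $\theta$, every Markov pair chosen from the $\theta$-menus has gap at most $3000H\min\{\theta,1/S\}$.*

*Proof.* Let $e_h(s)=\min\{\theta,600U_h(s)\}$. For the first claim, take $e_h=0$ instead. In both cases $\hat P_he_{h+1}(s,a,b)\le e_h(s)$, by the definition of $U$.

Let $(\mu,\nu)$ be the chosen Markov pair. At every $(h,s)$,
$$\min\Big\{H,\ \max_a\mathbb E_{b\sim\nu_h(s)}\overline Q_h(s,a,b)\Big\}\le\overline V_h(s)+e_h(s).\tag{7}$$
For the safe pair, this follows from the definition of $\overline V_h$. For an item taken from a node $z$, Lemma 11 bounds the maximum by the controller's value $\overline Y_h$ at $z$. That value equals $\underline Y_h+G(z)$, which is at most $\overline V_h(s)+e_h(s)$.

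Put $\Delta_h=[V_h^{\dagger,\nu}-\overline V_h]_+$. Lemma 10 gives
$$r_h+P_hV^{\dagger,\nu}_{h+1}\le\overline Q_h+\rho\hat P_h\Delta_{h+1}.$$
Using (7) and $V_h^{\dagger,\nu}\le H$,
$$\Delta_h(s)\le e_h(s)+\rho\max_{a,b}\hat P_h\Delta_{h+1}(s,a,b).$$
Induction yields $\Delta_h\le(H+1-h)\rho^{H-h}e_h\le2He_h$. The same bound holds for $[\underline V_h-V_h^{\mu,\dagger}]_+$. So the gap is at most
$$(\overline V_1-\underline V_1)(s_1)+4He_1(s_1).$$

This proves the first claim. For the second, we have $G\le\theta$, and Lemma 12 gives $G\le300U_1(s_1)$. Therefore $(\overline V_1-\underline V_1)(s_1)\le G\le e_1(s_1)$, and the gap is at most $5He_1(s_1)$. Finally, $U_1(s_1)\le1/S$ in case 3. $\blacksquare$

**Lemma 14.** *In case 3, some candidate $\theta$ satisfies*
$$G\le O(H^2\iota^3)\cdot\frac{\hat I_\theta}{\min\{\theta,1/S\}}.$$

*Proof.* Run the controller under $\hat P$. The stopping times below equal $H+1$ if their condition is never met.

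Let $t_0$ be the first step with $G_h>600U_h(s_h)$. By the definition of $U$ and optional stopping,
$$\hat{\mathbb E}\sum_{h\ge t_0}\beta_h\le\hat{\mathbb E}\,U_{t_0}(s_{t_0})\le\frac{\hat{\mathbb E}\,G_{t_0}}{600}\le\frac G{600}.$$
Part 3 of Lemma 12 then gives $\hat{\mathbb E}\sum_{h<t_0}\beta_h\ge G/600$.

The running maximum $G_h^*=\max_{t\le h}G_t$ lies in $[G,2HR]$. Since $G\ge1/K$, this interval is contained in $[G,2^LG)$. So for some candidate $\theta$, the indicators
$$\chi_h=\mathbf 1\{h<t_0,\ \theta/2\le G_h^*<\theta\}$$
satisfy
$$\hat{\mathbb E}\sum_h\chi_h\beta_h\ge\frac G{600L}.\tag{8}$$

Let $t_1$ be the first step with $G_h\ge\theta/2$, so that $\chi_h=0$ for $h<t_1$. On the event $t_1\le H$, we have $1+G_{t_1}\le(1+2/\theta)G_{t_1}$. Parts 1 and 2 of Lemma 12 give
$$\hat{\mathbb E}\sum_h\chi_h\sigma_h^2\le5H^2(1+2/\theta)\,\hat{\mathbb E}\,G_{t_1}\le5H^2(1+2/\theta)\,G.\tag{9}$$

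If $\chi_h=1$, every node visited up to step $h$ qualifies for its $\theta$-menu. Consider the rule that follows the controller while this remains true, and uses the safe pair afterward. It is a history-dependent policy of the MDP whose actions are the menu items. An optimal Markov policy of that MDP does at least as well, so
$$\hat{\mathbb E}\sum_h\frac{\chi_h}{n_h}\le\hat I_\theta.\tag{10}$$

Combine (6), (8), (9) and (10) by Cauchy-Schwarz:
$$\frac G{600L}\le3\sqrt{5H^2(1+2/\theta)\,G\,\iota\,\hat I_\theta}+3600H^2S\iota\,\hat I_\theta.$$
One of the two terms on the right is at least half of the left side. In either case,
$$G\le O\big(L^2H^2\iota\,(S+1/\theta)\,\hat I_\theta\big).$$
Now use $L=O(\iota)$ and $S+1/\theta\le2/\min\{\theta,1/S\}$. $\blacksquare$

**Proof of Theorem 5.** We bound $\mathrm{Gap}_k$ in each case of the algorithm.

*Case 1.* The played pair has $\hat{\mathbb E}\sum_h\beta_h=U_1(s_1^k)>1/S$. Since $\sigma_h^2\le2H^2$, equations (4) and (6) give
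$$1/S\le O\big(\sqrt{H^3\iota I_k}+H^2S\iota I_k\big).$$
Hence $I_k\ge\Omega(1/(H^3S^2\iota))$, and $\mathrm{Gap}_k\le H\le O(H^4S^2\iota I_k)$.

*Case 2.* Lemma 13 gives $\mathrm{Gap}_k\le\epsilon$.

*Case 3.* Here $G\ge(\overline V_1-\underline V_1)(s_1^k)>\epsilon$. The chosen threshold maximizes the ratio in Lemma 14, so it satisfies the bound of that lemma. With Lemma 13 and (4),
$$\mathrm{Gap}_k\le3000H\min\{\theta,1/S\}\le O(H^3\iota^3\hat I_\theta/G)\le O(H^3\iota^3I_k/\epsilon).$$

Summing over episodes and using $\sum_kI_k\le4HSAB\iota$,
$$\mathrm{Regret}(K)\le\epsilon K+O\big(H^4SAB\iota^4/\epsilon+H^5S^3AB\iota^2\big).$$
The choice $\epsilon=\iota^2\sqrt{H^4SAB/K}$ gives the stated bound. Each episode uses step 1 of Algorithm 2, at most one call to Plan, and $O(L)$ backward inductions of polynomial size. The running time is therefore polynomial. $\blacksquare$
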